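\documentclass{article}
\usepackage[height=8.5in,width=6in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dpp}{\textsc{Dpp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{tv}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}

\title{Minimizing the Total Variation Error of $k$-DPP Coresets:\\ Approximation and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset sampler for a $k$-Determinantal Point Process ($k$-\dpp) divides the ground set into $M$ parts, draws $k$ parts from a small \dpp, and then draws one item from each. We study how closely an efficient algorithm can approach the smallest total variation error $\OPT$ that $M$ parts permit for a given kernel. We give a randomized polynomial-time construction that works for every kernel, uses at most $M$ parts with weighted draws inside them, and has expected error $O(k)\cdot\OPT+\varepsilon$, for any inverse polynomial $\varepsilon$. When $\OPT\le1/M$, the factor is also at most $O(\sqrt k\log^2(2/\OPT))$. A growing factor is unavoidable. Every constant factor is NP-hard to achieve, even with any constant multiple of $M$ parts. With $M$ parts, the Exponential Time Hypothesis excludes the factor $k^{1/(\log\log k)^c}$ for some constant $c$. The construction rests on a constant-factor algorithm for clustering problems in which the distance function itself grows, at most linearly, with the weight of the cluster.
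\end{abstract}

\section{Introduction}
Summarization, recommendation and experimental design all call for small subsets of mutually different items. Determinantal Point Processes model such subsets through the minors of a kernel matrix, and $k$-\dpp{}s fix their size~\cite{KT}. On a large ground set one would like to replace the process by a much smaller model that yields almost the same samples.

Li, Jegelka and Sra~\cite{LJS} proposed to do this with a coreset. They partition the $N$ items into $M$ parts, keep one core per part, and draw each sample in $O(k^2M)$ time. Their central point is that the coreset should minimize the total variation distance to the original process, since matrix norms can be a poor guide to that distance. They bound the error for a given partition, and choose the partition by local search. This leaves the optimization problem itself unanswered: given a kernel and a budget $M$, how close to the best partition can one get?

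We answer this question from both sides. Our benchmark $\OPT_M$ is the least error of \emph{any} sampler that first selects $k$ out of at most $M$ parts and then draws independently inside them. Its first stage need not be determinantal or efficient. Our contributions are the following.
\begin{list}{--}{\leftmargin=1.5em}
\item A construction that, for every kernel, runs in time polynomial in the input size and $1/\varepsilon$ and returns a coreset sampler with at most $M$ parts and expected error
\[
O\Bigl(\min\bigl\{k,\ \sqrt k\,\bigl(M\cdot\OPT_M+\log(2/\OPT_M)\bigr)^2\bigr\}\Bigr)\cdot\OPT_M+\varepsilon
\]
(Theorem~\ref{thm:main}). The sampler differs in form from that of~\cite{LJS} only by weighting the items inside a part.
\item Hardness results for the same objective (Theorem~\ref{thm:hard}). No constant factor is achievable unless $\mathrm P=\mathrm{NP}$, even if the budget is multiplied by a constant. Under the Exponential Time Hypothesis (ETH), keeping the budget forces a factor that is almost polynomial in $k$. Both results hold already for errors below $1/M$, and also for the sampler of~\cite{LJS}.
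\item A deterministic constant-factor algorithm for clustering with a separate distance function for each cluster weight, provided that these functions obey a relaxed triangle inequality and grow at most linearly with the weight (Theorem~\ref{thm:cluster}). It uses no extra clusters.
\end{list}

\paragraph{Overview of our approach.}
A partition can fail in two ways. Two items of one part may appear together, or they may have different effects on the rest of the sample. Each failure is measured by a distance between items, and the first distance is multiplied by the weight of the part. We show that the resulting clustering cost controls the error from both sides. The $\sqrt k$ bound comes from interpolating between two samples and continuing the determinant to complex values of the interpolation parameter. We then minimize the cost by a primal--dual method. For hardness, we build kernels in which errors add like a Euclidean norm when they affect the same item, and add linearly otherwise. A good partition must then concentrate its errors on few items.

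\paragraph{Related work.}
Samplers that draw a fresh pool of items for every sample are exact~\cite{DCV}, or take $\widetilde O(k^\omega)$ time per sample~\cite{ALV}. They keep access to the full kernel, and so do not compress the model. We know of no earlier guarantee or hardness result relative to the best partition for a given kernel. The closest analogue is tensor clustering, where treating the modes separately loses a factor that is linear in the order of the tensor~\cite{ADK,JSB}. Our factor $k$ has the same origin.

Theorem~\ref{thm:cluster} covers median and means clustering, min-sum clustering, and sums of these objectives taken in unrelated metrics. The sums are what we need. For metric min-sum clustering alone, the published guarantees we know are $O(\log N)$~\cite{BFSS}, and constants with extra clusters~\cite{BCR} or discarded points~\cite{BOR}; see~\cite{KLRSZ} for squared Euclidean distances. We use the Lagrangian method of~\cite{JV}, with a dual similar to that of~\cite{BOR}. Moving in small steps between solutions for nearby prices follows~\cite{ARS,ANSW}, and our selection rule resembles the greedy algorithm for totally balanced matrices~\cite{HKS}. Markov's inequality for polynomials was used to bound influences in~\cite{FHKL,EI}. Hardness of clustering under nested norms, through a dense subgraph problem, appears in~\cite{CMV}.

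\section{Setup and notation}
Let $L$ be a rational positive semidefinite matrix of rank at least $k$, indexed by a ground set $\cy$ of size $N$. Zero rows are deleted. The $k$-\dpp{} is $P(Y)=\det(L_Y)/e_k(L)$ for $|Y|=k$, where $e_k(L)$ is the sum of the principal $k\times k$ minors. Write $p_i=\Pr[i\in Y]>0$ and $p_{ij}=\Pr[i,j\in Y]$ for $i\ne j$, and set $p_{ii}=0$. Let $P_i$ be the law of $Y\setminus\{i\}$ given $i\in Y$. For a vector $p$ we write $p(C)=\sum_{i\in C}p_i$.

As in~\cite{LJS}, a set is \emph{singular} for a partition $\Pi$ if it meets each part at most once, and $\delta_\Pi$ is the probability that $Y\sim P$ is not singular. A \emph{two-stage sampler} on $\Pi$ selects $k$ distinct parts according to an arbitrary law. It then draws one item from each, independently, using fixed weights $\nu$ that sum to one on every part. For $M\ge k$ let
\[
\OPT_M=\inf\{\tv{P-Q}:\ Q\text{ is a two-stage sampler with at most $M$ parts}\},
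\]
where $\tv\cdot=\frac12\|\cdot\|_1$. By continuity we may assume $\nu>0$.

For probability vectors $R,R'$ and $a,b\ge0$, the triangle inequality gives
\begin{equation}\label{eq:norm}
a\|R-R'\|_1\le\|aR-bR'\|_1+|a-b|\le2\|aR-bR'\|_1 .
\end{equation}

We use two groups of standard facts. First, $P$ is strongly Rayleigh~\cite{BBL}. Hence it is negatively associated, each count $|Y\cap C|$ is a sum of independent Bernoulli variables, and the matrix $(p_{ij})$ has at most one positive eigenvalue.

Second, write $L_{ij}=v_i^\top v_j$ in coordinates where $B=\sum_iv_iv_i^\top=\mathrm{diag}(\lambda)$ is invertible. Draw a $k$-set $J$ of coordinates with probability proportional to $\prod_{a\in J}\lambda_a$, and let $\pi_a,\pi_{ab}$ be its inclusion probabilities. The mixture representation of a $k$-\dpp~\cite{KT} gives
\begin{equation}\label{eq:mix}
p_i=\sum_a\frac{\pi_a}{\lambda_a}v_{ia}^2,\qquad
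p_{ij}=\sum_{a<b}\frac{\pi_{ab}}{\lambda_a\lambda_b}(v_{ia}v_{jb}-v_{ib}v_{ja})^2 .
\end{equation}
If $\pi'_a$ is the inclusion probability for size $k-1$, Newton's inequalities give $\pi'_a\le\pi_a$ and $\pi_{ab}\ge\pi'_a\pi_b$.

\section{Sampling from weighted cores}
Fix $\Pi$ and $\nu$, and choose a core $c$ in each part. The \emph{coreset sampler} is the two-stage sampler whose first stage is the $k$-\dpp{} with kernel $\widetilde L_{cc'}=L_{cc'}/\sqrt{\nu_c\nu_{c'}}$. For uniform $\nu$ this is the sampler of~\cite{LJS}, and the sampling time is the same for all $\nu$. If $\widetilde L$ has rank below $k$, we count the error as $1$.

To analyze it, put the measure $\nu^{\otimes k}/k!$ on tuples $x\in\cy^k$. The density of $P$ is
\[
\rho(x)=P(\{x_1,\dots,x_k\})\Big/\prod_a\nu_{x_a},
\]
which is zero if an item repeats. Obtain $x'$ by redrawing each $x_a$ from $\nu$ inside its part, and let $\int$ denote integration over $(x,x')$. Let $x^S$ take the coordinates in $S$ from $x'$ and the others from $x$. Each $x^S$ has the same measure as $x$. Define the \emph{variation} and the \emph{influence}
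\[
V(\Pi,\nu)=\int|\rho(x')-\rho(x)|,\qquad I(\Pi,\nu)=\sum_{a=1}^k\int|\rho(x^{\{a\}})-\rho(x)|.
\]
Changing one coordinate at a time shows that $V\le I$. A two-stage sampler with weights $\nu$ has equal densities at $x$ and $x^S$. So if its error is $\eta$, then
\begin{equation}\label{eq:four}
\delta_\Pi\le\eta\qquad\text{and}\qquad\int|\rho(x^S)-\rho(x)|\le4\eta\quad\text{for all }S.
\end{equation}

\begin{lemma}\label{lem:cores}
If the cores are drawn independently from $\nu$, the expected error of the coreset sampler is at most $\delta_\Pi+V(\Pi,\nu)$.
\end{lemma}
\begin{proof}
Normalize the sampler by $e_k(L)$ in place of $e_k(\widetilde L)$, and call the resulting measure $\widetilde Q$. It vanishes on nonsingular sets. On a tuple from $k$ distinct parts, its density is $\rho$ evaluated at the $k$ cores, and these are distributed as $x'$. Hence $\E\|P-\widetilde Q\|_1\le\delta_\Pi+V$. Now apply~\eqref{eq:norm}.
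\end{proof}

By~\eqref{eq:four}, a two-stage sampler with error $\eta$ can therefore be replaced by a coreset sampler with the same $\Pi$ and $\nu$ and error at most $5\eta$. The difficulty lies in finding the partition.

\section{Collisions, influence and approximation error}
We now express the error through two distances between items,
\[
d_1(i,j)=\frac{p_{ij}}{p_ip_j},\qquad d_2(i,j)=\|P_i-P_j\|_1 .
\]
The first is a squared Euclidean distance. Indeed, $(p_{ij})$ has row sums $(k-1)p_i$ and at most one positive eigenvalue, so $\frac{k-1}kpp^\top-(p_{ij})$ is positive semidefinite. Thus $\frac{k-1}k-d_1(i,j)=u_i^\top u_j$ for vectors $u_i$ of equal length, and $d_1(i,j)=\frac12\|u_i-u_j\|^2$.

The expected number of \emph{collisions} in a part is $\kappa(C)=\sum_{\{i,j\}\subseteq C}p_{ij}$. Let $\kappa_\Pi=\sum_C\kappa(C)$. The \emph{marginal weights} are $\hat\nu_i=p_i/p(C)$ for $i\in C$. Our objective is
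\begin{equation}\label{eq:Phi}
\Phi(\Pi)=\sum_{C\in\Pi}\ \min_{c\in\cy}\ \sum_{j\in C}p_j\bigl(p(C)\,d_1(j,c)+d_2(j,c)\bigr).
\end{equation}

\begin{lemma}\label{lem:Phi}
For every $\nu$, we have $\frac12\bigl(\kappa_\Pi+I(\Pi,\hat\nu)\bigr)\le\Phi(\Pi)\le2\kappa_\Pi+4I(\Pi,\nu)$.
\end{lemma}
\begin{proof}
Summing over the unchanged coordinates gives
\[
I(\Pi,\nu)=\sum_C\sum_{i,j\in C}\nu_i\nu_j\Bigl\|\frac{p_iP_i}{\nu_i}-\frac{p_jP_j}{\nu_j}\Bigr\|_1,
\qquad I(\Pi,\hat\nu)=\sum_C\sum_{i,j\in C}\frac{p_ip_j}{p(C)}d_2(i,j).
\]
The lower bound follows by routing each pair through the center $c$. Drawing $c$ from $\hat\nu$ gives $\Phi\le2\kappa_\Pi+I(\Pi,\hat\nu)$. Finally, let $P_C=\sum_{j\in C}\hat\nu_jP_j$. The triangle inequality, \eqref{eq:norm} and Jensen's inequality give
\[
I(\Pi,\hat\nu)\le2\sum_C\sum_{i\in C}p_i\|P_i-P_C\|_1\le4\sum_C\sum_{i\in C}\|p_iP_i-\nu_ip(C)P_C\|_1\le4I(\Pi,\nu).\qedhere
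\]
\end{proof}

\begin{lemma}\label{lem:coll}
We have $\frac16\min\{1,\kappa_\Pi\}\le\delta_\Pi\le\kappa_\Pi$.
\end{lemma}
\begin{proof}
The upper bound is a union bound. For a part $C$, let $n=|Y\cap C|$ and $\kappa=\kappa(C)=\E\binom n2$. As $n$ is a sum of independent Bernoulli variables, Maclaurin's inequality gives $m!\,\E\binom nm\le(2\kappa)^{m/2}$ for $m\ge2$. Since $\binom n2^2=\binom n2+6\binom n3+6\binom n4$,
\[
\E\tbinom n2^2\le\kappa+(2\kappa)^{3/2}+\kappa^2\le\tfrac52\kappa(1+\kappa).
\]
By Cauchy--Schwarz, $\Pr[n\ge2]\ge\frac25\kappa/(1+\kappa)$. Over all parts these probabilities sum to at least $z=\frac15\min\{1,\kappa_\Pi\}$. Negative association gives $\delta_\Pi\ge1-e^{-z}\ge\frac56z$.
\end{proof}

\subsection{A sharper bound for accurate partitions}
Equation~\eqref{eq:four} gives $I\le4k\eta$, which allows all $k$ coordinates to be responsible for the same error. We show that determinants cannot behave this way when the vectors within each part are nearly parallel, and that a small error forces them to be so.

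Let $b_i=v_i/\sqrt{\nu_i}$ and $W=\nabla\log e_k(B)=\mathrm{diag}(\pi_a/\lambda_a)$. Let $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$ be a sign of $b_i^\top Wb_j$. Define
\[
\Theta=\sum_C\sum_{i,j\in C}\nu_i\nu_j(\sigma_{ij}b_j-b_i)(\sigma_{ij}b_j-b_i)^\top
\]
and the \emph{spread} $A=\tr(W\Theta)$. In the next two lemmas, $Q$ is a two-stage sampler on $\Pi$ with at most $M$ parts, weights $\nu$, and error at most $\eta\in(0,\frac16)$.

\begin{lemma}\label{lem:spread}
The spread satisfies $A=O(1+M\eta)$.
\end{lemma}
\begin{proof}
Put $y_i=W^{1/2}v_i$, so that $\|y_i\|^2=p_i$, and let $\vartheta_{ij}$ be the angle between $y_i$ and $y_j$. Using $\sqrt{\nu_i\hat\nu_i}\ge\min\{\nu_i,\hat\nu_i\}$ and $|\cos|\ge\cos^2$,
\begin{align*}
A&=2\sum_Cp(C)\Bigl(1-\sum_{i,j\in C}\sqrt{\nu_i\hat\nu_i\nu_j\hat\nu_j}\,|\cos\vartheta_{ij}|\Bigr)\\
&\le2\sum_C\frac{S_C}{p(C)}+2\sum_Cp(C)\sum_{i\in C}|\nu_i-\hat\nu_i|,
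\qquad\text{where }S_C=\sum_{i,j\in C}p_ip_j\sin^2\vartheta_{ij}.
\end{align*}
The marginals of $Q$ are proportional to $\nu$ on each part, and lie within $\ell_1$ distance $2k\eta$ of $p$. By~\eqref{eq:norm}, the second term is at most $8k\eta$.

Let $T=\{a:\pi'_a<\pi_a/2\}$. Since $\pi-\pi'$ is nonnegative and sums to one, $\pi(T)\le2$. Also $\pi_{ab}\ge\pi_a\pi_b/2$ unless both $a$ and $b$ lie in $T$. Let $\tau_i=\sum_{a\in T}y_{ia}^2$, so that $\tau(\cy)=\pi(T)$. By~\eqref{eq:mix},
\[
p_ip_j\sin^2\vartheta_{ij}=\sum_{a<b}(y_{ia}y_{jb}-y_{ib}y_{ja})^2\le2p_{ij}+\tau_i\tau_j .
\]
As $S_C\le p(C)^2$, we get $S_C/p(C)\le\sqrt{S_C}\le2\sqrt{\kappa(C)}+\tau(C)$. Hence $A\le4\sqrt{M\kappa_\Pi}+4+8k\eta$. Finally, $k\le M$, and $\kappa_\Pi\le6\eta$ by Lemma~\ref{lem:coll}.
\end{proof}

\begin{lemma}\label{lem:markov}
The influence satisfies $I(\Pi,\nu)=O\bigl(\sqrt k\,(A+\log(2/\eta))^2\,\eta\bigr)$.
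\end{lemma}
\begin{proof}
Let $H$ be a uniformly random subset of $\{1,\dots,k\}$, and consider the polynomial
\[
G(t)=\sum_{S\subseteq H}t^{|S|}(1-t)^{|H\setminus S|}\rho(x^S)-\rho(x),\qquad\text{with norm }\|G(t)\|=\E_H\int|G(t)|.
\]
By~\eqref{eq:four}, $\|G(t)\|\le4\eta$ on $[0,1]$. We have $G'(0)=\sum_{a\in H}\Delta_a$, where $\Delta_a=\rho(x^{\{a\}})-\rho(x)$. The sum over $H$ minus the sum over its complement is a sum with random signs. Khintchine's inequality therefore gives
\begin{equation}\label{eq:khin}
\|G'(0)\|\ge\frac1{\sqrt8}\int\Bigl(\sum_a\Delta_a^2\Bigr)^{1/2}\ge\frac{I(\Pi,\nu)}{\sqrt{8k}}.
\end{equation}

Next we bound $G$ for complex $t$ with $|t|\le2$. Let $\mathcal D$ be the multilinear form on $k$-tuples of matrices with $\mathcal D(y_1z_1^\top,\dots,y_kz_k^\top)=\det(z_a^\top y_b)$. It is monotone on positive semidefinite matrices, $\mathcal D(X,\dots,X)=k!\,e_k(X)$, and
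\[
\rho(x)=\mathcal D(b_{x_1}b_{x_1}^\top,\dots,b_{x_k}b_{x_k}^\top)/e_k(B).
\]
For $a\in H$ write $b=b_{x_a}$, $b'=\sigma_{x_ax'_a}b_{x'_a}$, $h=b'-b$ and $y=b+th$. Then $G(t)+\rho(x)$ arises from $\rho(x)$ by replacing $bb^\top$ with
\[
(1-t)bb^\top+tb'b'^\top=yy^\top+t(1-t)hh^\top
\]
for each $a\in H$. Expand multilinearly and use $|\det(U^\top U)|\le\det(U^*U)$, which follows from Cauchy--Binet. This shows that $|G(t)+\rho(x)|$ is at most the same expression with arguments $yy^*+|t(1-t)|hh^\top$.

We can integrate each argument separately. The matrices $bb^\top$ and $b'b'^\top$ integrate to $B$, and $hh^\top$ integrates to $\Theta$. By symmetry, $bb'^\top$ and $b'b^\top$ both integrate to $B-\Theta/2$. So each modified argument integrates to
\[
B+\bigl(|t(1-t)|-\mathrm{Re}\,(1-t)\bar t\,\bigr)\Theta\preceq B+12\Theta .
\]
As $\log e_k$ is concave on positive definite matrices,
\[
\|G(t)\|\le1+e_k(B+12\Theta)/e_k(B)\le2e^{12A}.
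\]

By Cauchy's estimate, the coefficient of $t^m$ has norm at most $2e^{12A}2^{-m}$. Truncating $G$ at a suitable degree $d=O(A+\log(2/\eta))$ thus changes it by at most $\eta$ on $[0,1]$, and does not change $G'(0)$. Markov's inequality bounds the derivative of a polynomial of degree $d$ on $[0,1]$ by $2d^2$ times its maximum. It extends to normed spaces by applying linear functionals. Hence $\|G'(0)\|\le10d^2\eta$, and~\eqref{eq:khin} finishes the proof.
\end{proof}

Together these lemmas show that $\Phi$ controls the error from both sides. Define
\[
R(\eta)=\min\bigl\{k,\ \sqrt k\,(M\eta+\log(2/\eta))^2\bigr\},\qquad R(0)=k.
\]

\begin{theorem}\label{thm:sandwich}
For every partition $\Pi$, the coreset sampler with marginal weights and random cores has expected error at most $2\Phi(\Pi)$. If $\OPT_M<\frac16$, some partition with at most $M$ parts has $\Phi(\Pi)=O(R(\OPT_M))\cdot\OPT_M$.
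\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:cores}--\ref{lem:coll} and $V\le I$. For the second, take a sampler with error at most $\eta\in(\OPT_M,\frac16)$. Then $\kappa_\Pi\le6\eta$ by Lemma~\ref{lem:coll}, and $I(\Pi,\nu)=O(R(\eta)\eta)$ by~\eqref{eq:four} and Lemmas~\ref{lem:spread} and~\ref{lem:markov}. Apply Lemma~\ref{lem:Phi} and let $\eta$ decrease to $\OPT_M$.
\end{proof}

\section{Polynomial-time construction}
It remains to minimize~\eqref{eq:Phi}. We treat a more general problem. Items have positive rational weights $w_j$. For each $s>0$ there is a nonnegative symmetric function $D_s$ on pairs of items, zero on the diagonal, such that
\begin{equation}\label{eq:family}
D_s(i,j)\le2\bigl(D_s(i,l)+D_s(l,j)\bigr),\qquad D_s\le D_{s'}\le\tfrac{s'}sD_s\quad\text{for }s\le s'.
\end{equation}
For rational $s$, its values are rational and computable in polynomial time. The cost of a part is $\cost(C)=\min_{c\in\cy}\sum_{j\in C}w_jD_{w(C)}(j,c)$. Let $\mathrm{opt}$ be the least total cost with at most $M$ parts.

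Rescale so that the weights are integers. The \emph{levels} are the powers of two $s$ with $1\le s<2w(\cy)$. Rescale $D$ so that it is integral at all levels. The relation $D_1(i,j)=0$ is an equivalence. If it has at most $M$ classes, they form a solution of cost zero. So we may assume $\mathrm{opt}\ge1$. We fix $K=404$ and $\Lambda=4096$; all constants hidden in this section are absolute.

\subsection{Prices and stars}
Let $f>0$ be a price per part. Call $\alpha\in\mathbb R_{\ge0}^\cy$ \emph{feasible} if
\begin{equation}\label{eq:dual}
\sum_jx_j\bigl(\alpha_j-D_s(j,c)\bigr)\le f
\end{equation}
for every item $c$, level $s$, and integer vector $0\le x\le w$ with $x(\cy)\le s$ and $x_j=0$ whenever $w_j>s$. Write $\mu(C)=\sum_{j\in C}w_j\alpha_j$. Taking the level $s\in[w(C),2w(C))$ gives $\mu(C)\le f+2\cost(C)$. In particular,
\begin{equation}\label{eq:weak}
w_j\alpha_j\le f,\qquad\mu(\cy)\le Mf+2\,\mathrm{opt}.
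\end{equation}

Let $U_j$ be the largest feasible value of $\alpha_j$ when the other coordinates are fixed. To compute it, fix $c$ and $s$. For each $x_j$, the most restrictive choice of the other coordinates is a greedy knapsack solution. The resulting bound on $\alpha_j$ is monotone in $x_j$ between the breakpoints of that solution, and nonincreasing before the first one. So it suffices to try the breakpoints and $x_j=w_j$. The vector found has at most one coordinate with $0<x_i<w_i$.

Prices will lie in an interval $[f_{\min},f_{\max}]$ whose ends have polynomial bit length. The \emph{times} are $t=\Lambda^mf_{\min}/w(\cy)$ for $m=0,1,\dots$, up to the first that exceeds $f_{\max}$. Start with every $\alpha_j$ equal to the first time divided by $\Lambda$. At each time $t$, go through the items and set $\alpha_j\leftarrow\min\{t,U_j\}$. Call the result $\alpha^f$. Each update multiplies the common denominator by at most $w(\cy)$. It is also a minimum of affine functions that are $(1+w(\cy))$-Lipschitz in $(f,\alpha)$. Hence $\alpha^f$ is computable in polynomial time, and is Lipschitz in $f$ with a constant of polynomial bit length.

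Each item $j$ eventually lies in the support of a tight constraint. At the end of the first pass in which this happens, record such a constraint, found as above, as a \emph{star} $u$. It has a center $c_u$, a level $s_u$, a set $S_u$ of \emph{members} (the support), and a \emph{birth} $t_u$ (the current time). Then $\alpha_j\ge t_u/\Lambda$, and the values of all members stay fixed from then on. Write $D_u(i)=D_{s_u}(i,c_u)$. Tightness and feasibility imply
\begin{equation}\label{eq:star}
w(S_u)\le2s_u,\qquad D_u(i)\le\alpha_i\le2t_u\ \ (i\in S_u),\qquad\sum_{i\in S_u}w_i\bigl(\alpha_i-D_u(i)\bigr)\ge f .
\end{equation}
In particular $s_ut_u\ge f/4$. The next two subsections use only~\eqref{eq:star}, the bound $w_j\alpha_j\le2f$, and the fact that each $j$ is a member of a star with $t_u\le\Lambda\alpha_j$. The spare factors of two will let us combine two nearby prices.

\subsection{Constructing clusters}
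Stars $u,v$ are \emph{$t$-close} if $D_{\min\{s_u,s_v\}}(c_u,c_v)\le8t$. A \emph{layout} gives each item a time $t_j$, its \emph{label}, with $t_j/\Lambda\le\alpha_j\le2t_j$. It also either assigns the item to a star or leaves it \emph{loose}. The items with label $t$ assigned to $u$, if there are any, form the \emph{block} $(t,u)$. We require the following.
\begin{list}{}{\leftmargin=3em\labelwidth=2.5em}
\item[(L1)] For a block $(t,u)$, we have $t\ge t_u$, and $D_u(j)\le Kt$ for its items.
\item[(L2)] For a block $(t,u)$, the members of $u$ have labels at most $t_u$. Those with label $t_u$ are loose or assigned to $u$.
\item[(L3)] Let $(t,u)$ and $(t',v)$ be blocks with $u\ne v$ and $t'\le t$. If $t'\ge t_u$, the stars are not $t'$-close. If $t'<t_u$ and $s_v<s_u$, they are not $t_u$-close.
\item[(L4)] For some star $u$, all loose items have $t_j\ge t_u$ and $D_u(j)\le3Kt_j$.
\end{list}
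The \emph{zone} of a block $(t,u)$ consists of the block and all items $i$ with $D_u(i)\le2t$ that either have $t_i<t$, or are loose with $t_i=t$. By (L3), blocks with equal labels have disjoint zones.

The \emph{closure} of a block $(t,u)$ is built as follows. Start with the block together with $S_u$. Whenever the current set meets the zone of a block with label below $t$, add that entire block.

\begin{lemma}\label{lem:closure}
Every block $(t',v)$ added to the closure of $(t,u)$ has $s_v\ge s_u$. Every item $j$ of the closure has $D_u(j)\le\Lambda t_j$. The closure lies in the zone of $(t,u)$.
\end{lemma}
\begin{proof}
The distance bound holds initially. Suppose an item $i$ causes $(t',v)$ to be added.

If $i$ belongs to that block, then $i\in S_u$, so $D_u(i)\le2t'$ and $t'\le t_u$. When $t'=t_u$, (L2) gives $v=u$. Otherwise $2(K+2)t'\le8t_u$, so the stars are $t_u$-close, and (L3) gives $s_v\ge s_u$.

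If $i$ does not belong to that block, then $t_i<t'$ or $i$ is a loose member of $u$ with label $t'$. In both cases $D_u(i)\le2t'$. As $D_v(i)\le2t'$, the stars are $t'$-close. By (L3), either $v=u$, or $t'<t_u$ and $s_v\ge s_u$.

For $j$ in the new block, the path $j,c_v,i,c_u$ now gives $D_u(j)\le4(2K+2)t'\le\Lambda t'$. The last claim follows from the distance bound and (L2).
\end{proof}

The closure is a union of blocks and loose members of $u$. List these pieces as $G_0,G_1,\dots$ with labels $\ell_0\ge\ell_1\ge\cdots$, placing blocks before loose items of the same label. Thus $G_0$ is the block $(t,u)$. Set the label after the last piece to $0$. Put $e_j=D_u(j)$ for $j\in S_u$ and $e_j=t_j/\Lambda$ otherwise, and let $e(X)=\sum_{j\in X}w_je_j$. Then $D_u(j)/\Lambda^2\le e_j\le\alpha_j$. The \emph{territory} of the block is the shortest prefix
\[
T=G_0\cup\dots\cup G_r\qquad\text{with}\qquad e(T)\ge8s_u\ell_{r+1}.
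\]
It depends on the layout but not otherwise on $\alpha$ or $f$. The order of the pieces ensures:
\begin{equation}\label{eq:closed}
\text{if $T$ meets the zone of a block with label at most $t$, it contains that block.}
\end{equation}

Go through the blocks by decreasing label, and select the territory of each block that is not yet covered. By~\eqref{eq:closed}, the selected territories are disjoint. Together with the set of uncovered loose items, if there are any, they form the \emph{partition of the layout}. We call its sets \emph{clusters}.

Say that a set \emph{has budget $z$} if we can split it, in polynomial time, into at most $1+z/(2f)$ parts of total cost $O(z)$.

\begin{lemma}\label{lem:budget}
Every territory $T$ has budget $\mu(T)-f\ge0$. Every subset $X$ of a cluster has budget $\mu(X)$.
\end{lemma}
\begin{proof}
We begin with a packing step. Suppose that the items of a set satisfy $t_j\ge t_v$ and $D_v(j)\le3Kt_j$ for one star $v$, and measure them by $e_j=t_j/\Lambda$. Since $s_vt_v\ge f/4$, a subset with $e\le6f$ has weight at most $24\Lambda s_v$. By~\eqref{eq:family}, its cost with center $c_v$ is $O(e)$. Since $w_je_j\le2f$, we can remove groups with $e\in[4f,6f]$ until less than $4f$ remains. By (L4), this proves the claim for the loose cluster.

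Now let $T$ be as above, and write $s=s_u$ and $S=S_u$. By~\eqref{eq:star} and the stopping rule,
\[
\mu(T)-e(T)\ge f-\mu(S\setminus T)\ge f-4s\ell_{r+1}\ge f-e(T)/2 .
\]
Thus $\mu(T)-f\ge e(T)/2$. It suffices to split any $X\subseteq T$ into at most $1+e(X)/(4f)$ parts of cost $O(e(X))$.

Let $X_2=(X\cap G_r)\setminus S$ and $X_1=X\setminus X_2$. Since the prefix did not stop earlier,
\[
e(X_1)\le12s\ell_r,\qquad w(X_1)\le10\Lambda s .
\]
If $X_2\ne\emptyset$, then $G_r$ is a block $(\ell_r,v)$ with $s_v\ge s$. Apply the packing step to $X_2$. It leaves a remainder $X_3$ of weight $m\le24\Lambda s_v$. The last part is $X_1\cup X_3$.

If $m\le s$, this part has weight $O(s)$ and costs $O(e(X))$ with center $c_u$. Otherwise it has weight $O(m)$, and we use the center $c_v$. The items of $X_3$ cost $O(m\ell_r)$. Any one of them shows that $D_s(c_u,c_v)=O(\ell_r)$. By the linear growth in~\eqref{eq:family}, the items of $X_1$ cost
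\[
O(m/s)\cdot\bigl(e(X_1)+w(X_1)\ell_r\bigr)=O(m\ell_r).
\]
Finally, $m\ell_r=\Lambda e(X_3)$.
\end{proof}

\subsection{Constructing and connecting layouts}
Order a family of stars by nondecreasing level and process it in that order. A star $v$ is \emph{rejected} if it is $t_v$-close to an earlier accepted star born no later than $t_v$. Otherwise it is \emph{accepted}. It is then \emph{alive} from $t_v$ until, but excluding, the first time $t$ at which it is $t$-close to an earlier star alive at $t$.

For every star $v$ and time $t\ge t_v$, there is a star $u$, no later in the order, such that
\begin{equation}\label{eq:cover}
u\text{ is alive at }t\quad\text{and}\quad D_u(c_v)\le50t .
\end{equation}
For accepted $v$ this holds with $17t$, by induction on $t$. When the current star dies, pass to the star responsible, and note that $2(8+17/\Lambda)\le17$. For rejected $v$, one more step gives $2(8+17)t$.

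Label each item by the earliest birth of a star of which it is a member. \emph{Place} it as follows. If $j$ is a member of an accepted star born at $t_j$, assign it to that star. This star is unique, because two such stars would be $t_j$-close. Otherwise assign $j$ to any star $u$ alive at $t_j$ with $D_u(j)\le Kt_j$. One exists by~\eqref{eq:cover}. The acceptance rules give (L3), so this is a layout. We call it a \emph{standard layout} of the family.

\begin{lemma}\label{lem:path}
Let two families of stars satisfy our assumptions for the same $\alpha$ and $f$. Given a standard layout of each, we can compute in polynomial time a sequence of layouts joining them, in which each step changes the label or assignment of one item.
\end{lemma}
\begin{proof}
Merge the two orders, and compute the \emph{new} lifetimes for the union. Two standard layouts of the union differ only in unconstrained placements, which can be changed one at a time. It therefore suffices to go from one family, with its \emph{old} lifetimes, to the union.

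At stage $h$, the first $h$ stars of the union have their new lifetimes. Each later old star keeps its old lifetime, cut short or canceled by applying the two rules against the first $h$ stars. All other stars are absent. Labels are computed from the old stars and the first $h$ stars. Any two accepted stars obey both rules, so (L3) holds whenever items are assigned to living stars.

Items can be placed at every stage. For the first $h$ stars,~\eqref{eq:cover} holds unchanged. For an old star $v$, let $u'$ be the star given by~\eqref{eq:cover} for the old lifetimes. If $u'$ is no longer alive at $t$, then it is among the first $h$ stars, or it is $t$-close to an accepted one born by time $t$. Either way, some earlier star $u$ alive at $t$ has $D_u(c_{u'})\le50t$. Hence $D_u(c_v)\le200t$, and $D_u(j)\le404t$ for the members of $v$.

To pass from stage $h-1$ to stage $h$, let $u$ be the $h$th star. Its lifetime can only grow, and those of later stars can only shrink. First make the following items loose, one at a time: the members of $u$ with label at least $t_u$, and the items of each block $(t,v)$ whose star is about to lose time $t$. In the second case $t\ge t_u$, $s_v\ge s_u$, and the stars are $t$-close. So $D_u(j)\le2(K+8)t$, and (L4) holds. Next lower the labels of the loose members of $u$ to $t_u$, one at a time. Then switch to the lifetimes of stage $h$, which does not alter the layout. Finally place the loose items one at a time. Every step preserves (L1)--(L4).
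\end{proof}

Changing one item may change the number of clusters greatly, because the effect propagates through the selection of territories. The next lemma bridges such a jump.

\begin{lemma}\label{lem:forest}
Let $\cp,\cp'$ be the partitions of two layouts that differ in one item, and let $2\le\tau\le|\cp|-|\cp'|-8$. In polynomial time we can find a partition $\cp''$ with
\[
\tau-10\le|\cp|-|\cp''|\le2\tau+9
\]
that consists of territories from $\cp$ or $\cp'$, and at most nine subsets of their clusters.
\end{lemma}
\begin{proof}
Form the bipartite graph that joins intersecting clusters of $\cp$ and $\cp'$. On each side delete the loose cluster, the cluster containing the changed item, and the territories of the at most two changed blocks. At most eight nodes are deleted.

Give each remaining node the label of its block. That block is the same in both layouts, and so is its zone, apart from the changed item. By~\eqref{eq:closed}, a neighbor with an equal or larger label contains the block. So there is at most one such neighbor. A node of smallest label on a cycle would have two, and hence the graph is a forest.

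Give the nodes of $\cp$ weight $1$ and those of $\cp'$ weight $-1$. The total is at least $\tau$. Attach all trees to an artificial root of weight $0$. Delete a lowest node whose subtree has weight at least $\tau$. Its child subtrees each weigh less than $\tau$, and together at least $\tau-1$. Choose some of them with total weight in $[\tau-1,2\tau]$, and let $U$ be the union of their clusters.

Every undeleted cluster is either chosen or disjoint from $U$. Let $\cp''$ agree with $\cp'$ on $U$ and with $\cp$ outside $U$. Only the at most nine deleted clusters can be cut, and $|\cp|-|\cp''|$ differs from the chosen weight by at most nine.
\end{proof}

\subsection{Meeting the budget}

\begin{theorem}\label{thm:cluster}
For every family $D_s$ satisfying~\eqref{eq:family}, a deterministic polynomial-time algorithm finds a partition with at most $M$ parts and cost $O(\mathrm{opt})$.
\end{theorem}
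\begin{proof}
Put $Z=\mu(\cy)/f$, and call $g=Z-|\cp|$ the \emph{gap} of a partition $\cp$. Suppose $\cp$ consists of territories and $q$ other subsets of clusters. The budgets in Lemma~\ref{lem:budget} add up to $f(g+q)\ge0$. Splitting therefore gives
\begin{equation}\label{eq:split}
\text{at most }\ Z-\tfrac g2+\tfrac q2\ \text{ parts, of total cost }\ O\bigl(f(g+q)\bigr).
\end{equation}

For a price $f$, compute $\alpha^f$, a standard layout, and its partition. Here $q=0$. Denote the resulting values by $Z_f$ and $g_f$. Call $f$ \emph{high} if $Z_f-g_f/2<M+1$, and \emph{low} otherwise. At a high price,~\eqref{eq:split} gives at most $M$ parts. At a low price, $Z_f\ge M+1$.

Every $f>2\cost(\cy)$ is high, since then $Z_f<2$. A small enough constant times $1/N$ is low. Otherwise, as $g_f\le Z_f\le N$, we would obtain a solution of cost below $1$. These two prices serve as $f_{\max}$ and $f_{\min}$.

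Bisect to find a low price $f$ and a high price $f'>f$. From now on use the price $f$ and the coordinatewise maximum $\alpha=\max\{\alpha^f,\alpha^{f'}\}$. By the Lipschitz bound, polynomially many bisection steps ensure that
\[
f'\le2f,\qquad\alpha\le2\min\{\alpha^f,\alpha^{f'}\},\qquad Z\le Z_f+1 .
\]
The stars and layouts of both prices then satisfy our assumptions for $(\alpha,f)$, and $Z\ge\max\{Z_f,Z_{f'}\}$. Let $\Delta=Z-M\ge1$. By~\eqref{eq:weak},
\[
f\Delta\le2f(Z_f-M)\le4\,\mathrm{opt}.
\]
By~\eqref{eq:split}, it suffices to find a partition with $q\le9$ and gap in $[11\Delta,100\Delta]$.

The partition for $f$ has gap $g_f+Z-Z_f\le2\Delta$. If the partition for $f'$ has gap at most $100\Delta$, then also $g_{f'}\le100\Delta$. We split it using its own price and are done. Otherwise, follow the sequence of Lemma~\ref{lem:path} from $f$ to $f'$, up to the first partition $\cp'$ with gap at least $11\Delta$. If that gap is at most $100\Delta$, we are done. If not, its predecessor $\cp$ has gap in $[-1,11\Delta)$, and $|\cp|-|\cp'|>89\Delta$. Lemma~\ref{lem:forest} with $\tau=25\Delta$ then gives a partition with gap in $[14\Delta,70\Delta]$.
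\end{proof}

\subsection{Constructing the coreset}

\begin{theorem}\label{thm:main}
Given $L$, $k$, $M\ge k$ and $\varepsilon>0$, a randomized algorithm running in time polynomial in the input size and $1/\varepsilon$ returns a coreset sampler $Q$ with at most $M$ parts and
\[
\E\tv{P-Q}\le O(R(\OPT_M))\cdot\OPT_M+\varepsilon .
\]
\end{theorem}
\begin{proof}
The numbers $p_i$ and $p_{ij}$ can be computed in polynomial time, and each $P_i$ can be evaluated and sampled in polynomial time~\cite{KT}. Draw sets $Y_1,\dots,Y_n$ from $\bar P=\frac1N\sum_iP_i$, and let
\[
\hat d_2(i,j)=\frac1n\sum_{l=1}^n\frac{|P_i(Y_l)-P_j(Y_l)|}{\bar P(Y_l)} .
\]
This is a pseudometric. Each term lies in $[0,N]$ and has mean $d_2(i,j)$, so $\E\max_{i,j}|\hat d_2-d_2|\le N^3/\sqrt n$. Replacing $d_2$ by $\hat d_2$ changes $\Phi$ by at most $k$ times this maximum.

Apply Theorem~\ref{thm:cluster} with $w=p$ and $D_s=s\,d_1+\hat d_2$. On the resulting partition, use marginal weights and random cores. For polynomially large $n$, the bound follows from Theorem~\ref{thm:sandwich}. It is trivial when $\OPT_M\ge\frac16$.
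\end{proof}

\section{Hardness of approximation}
We now show that the factor in Theorem~\ref{thm:main} cannot be made constant.

\subsection{A family of kernels}
The kernels have $n$ \emph{positions}, each holding one item for every value in a set $\Omega$. They also have $m$ further items $z$, called \emph{probes}. We are given integer-valued functions $\varphi_{i,z}$ on $\Omega$, bounded by a constant. The probes come in pairs $z,\bar z$ with $\varphi_{i,\bar z}=-\varphi_{i,z}$. With orthonormal vectors $a_i$ and $g_z$, let $L$ be the Gram matrix of
\[
v_{i,x}=a_i+\theta\sum_z\varphi_{i,z}(x)\,g_z\quad(x\in\Omega),\qquad v_z=\theta^{1/4}\Bigl(g_z+\sum_ia_i\Bigr).
\]
Set $k=n+1$. Here $\theta=N^{-4c_0}$ for a sufficiently large integer constant $c_0$. The notation $O^*$ hides powers of $N$ that do not depend on $c_0$.

Call a partition \emph{local} if each part is a single probe or lies within one position. For such a partition, draw $x_i\in\Omega$ uniformly and $x'_i$ uniformly from the same part, independently over positions. With a uniformly random probe $z$, let
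\[
\xi_{i,z}=\varphi_{i,z}(x_i)-\varphi_{i,z}(x'_i),\qquad\Psi(\Pi)=\E\Bigl|\sum_i\xi_{i,z}\Bigr| .
\]
This value is computable in polynomial time by dynamic programming. Given $z$, the $\xi_{i,z}$ are independent and symmetric. So Khintchine's inequality gives
\begin{equation}\label{eq:Psi}
\Psi(\Pi)\le\E\Bigl(\sum_i\xi_{i,z}^2\Bigr)^{1/2}\le\sqrt2\,\Psi(\Pi).
\end{equation}

\begin{lemma}\label{lem:gadget}
On a partition that is not local, every two-stage sampler has error at least $\theta^{1/2}/N^{O(1)}$. On a local partition, every two-stage sampler has error at least $\theta\Psi(\Pi)/8-O^*(\theta^{3/2})$, and one with uniform weights has error at most $\theta\Psi(\Pi)+O^*(\theta^{3/2})$.
\end{lemma}
\begin{proof}
Call a $k$-set \emph{regular} if it has at most one item per position. It then contains $r\ge1$ probes. Omit the factor $\theta^{1/4}$ and the perturbations of order $\theta$ from its vectors. The Gram determinant is then $1+r(r-1)$. The smallest singular value is at least $1/(N+1)$, since the vectors contain a block triangular submatrix with identity blocks on the diagonal. Hence
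\[
\det L_Y=\theta^{r/2}\bigl(1+r(r-1)\bigr)\bigl(1+O^*(\theta)\bigr).
\]
For $r=1$, with probe $z$ and values $x_1,\dots,x_n$, let $H_z=\sum_i\varphi_{i,z}(x_i)$. Subtracting the $n$ item vectors from the unscaled probe leaves $g_z-\theta\sum_{z'}H_{z'}g_{z'}$, whose inner products with them are $O^*(\theta)$. So in this case $\det L_Y=\theta^{1/2}(1-2\theta H_z+O^*(\theta^2))$.

Two items at one position have squared distance $O^*(\theta^2)$. The irregular sets therefore have total weight $O^*(\theta^2)\,e_{k-1}(L)$. Moreover $e_{k-1}(L)/e_k(L)\le k/\lambda_k$, where $\lambda_k$ is the $k$th largest eigenvalue. Interlacing with a regular set gives $1/\lambda_k=O^*(\theta^{-1/2})$. So irregular sets have probability $O^*(\theta^{3/2})$.

Let $P_0$ be the law on regular sets proportional to $\theta^{r/2}(1+r(r-1))$. It gives $r\ge2$ probability $O^*(\theta^{1/2})$. Obtain $P^\circ$ by multiplying $P_0$ by $1-2\theta H_z$ on the sets with $r=1$. The pairing of probes makes $P^\circ$ a probability distribution, and the estimates above give $\|P-P^\circ\|_1=O^*(\theta^{3/2})$. Any two items that do not share a position occur together with probability at least $\theta^{1/2}/N^{O(1)}$. This proves the first claim.

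Let $\Pi$ be local. Averaging $P^\circ$ over sets that use the same parts gives a sampler with uniform weights and the stated error.

For the lower bound, fix a pair $z,\bar z$ and one part at each position. This describes two families of sets, with the same $P_0$-mass $\beta$. Under any two-stage sampler, the values $x$ have the same conditional law in both families. Under $P^\circ$, the two conditional laws are at $\ell_1$ distance $4\theta\,\E|H_z-\E H_z|-O^*(\theta^2)$, with expectations conditioned on the parts. By~\eqref{eq:norm}, the two families contribute at least $\beta/3$ times this amount to the $\ell_1$ error. Sum over pairs and parts, and use $\E|H_z(x)-H_z(x')|\le2\E|H_z-\E H_z|$.
\end{proof}

\subsection{Reductions}
We use two known results.
\begin{list}{--}{\leftmargin=1.5em}
\item A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with alphabets $\Sigma_U,\Sigma_V$ and a map $\psi_{iv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies an edge if the map sends the label of $i$ to that of $v$. For every $\gamma>0$, with alphabets of constant size, it is NP-hard to distinguish satisfiable instances from those where at most a fraction $\gamma$ of the edges can be satisfied~\cite{ALMSS,Raz}.
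\item Under ETH there is $c_1>0$ such that no polynomial-time algorithm, given $r$ and a graph on $q$ vertices, distinguishes the case that it contains an $r$-clique from the case that every $r$ vertices span at most $\gamma\binom r2$ edges, where $\gamma=q^{-1/(\log\log q)^{c_1}}$~\cite{Man}.
\end{list}

\begin{theorem}\label{thm:hard}
Consider inputs $L,k,M$ and $\eta$ with $N^{-O(1)}\le\eta\le1/M$.
\begin{list}{}{\leftmargin=2.5em\labelwidth=2em}
\item[(a)] For every constant $C\ge1$, it is NP-hard to distinguish $\OPT_M\le\eta$ from $\OPT_{CM}>C\eta$.
\item[(b)] Under ETH there is $c>0$ such that no polynomial-time algorithm distinguishes $\OPT_M\le\eta$ from $\OPT_M>k^{1/(\log\log k)^c}\eta$.
\end{list}
In both statements one may further promise that, in the first case, a coreset sampler with uniform weights has error at most $\eta$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:gadget} and~\ref{lem:cores}, it suffices to produce a large gap in the least value of $\Psi$ over local partitions. Our thresholds for $\Psi$ lie between $N^{-O(1)}$ and $N^{O(1)}$. So for large $c_0$ the terms $O^*(\theta^{3/2})$ are negligible, other partitions have far larger error, and $\eta\le1/M$.

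(a) Let $\ell=\lceil4C\rceil$ and $\Omega=\{1,\dots,\ell\}^{\Sigma_U}$. The probes are the triples $z=(v,b,\sigma)$ with $v\in V$, $b\in\Sigma_V$, and $\sigma$ a sign function on $\Sigma_U\times\{1,\dots,\ell\}$. They are paired by negating $\sigma$. Replace each vertex of $U$ by equally many copies, so that $|U|\ge m$. This preserves the value of the instance. The positions are the vertices of $U$. Put $\varphi_{i,z}=0$ if $iv\notin E$, and otherwise
\[
\varphi_{i,z}(x)=\sum_{a:\ \psi_{iv}(a)=b}\sigma(a,x(a)).
\]
Let $M=n|\Omega|/\ell+m$, so that $CM\le n|\Omega|/2$. Let $d$ be the degree of the vertices of $V$.

Given a satisfying labeling, group the values at position $i$ that differ only in the coordinate named by the label of $i$. This uses $M$ parts. Now $|\xi_{i,z}|\le2$, and $\xi_{i,z}=0$ unless $iv\in E$ and $b$ is the label of $v$. By~\eqref{eq:Psi}, $\Psi\le2\sqrt d/|\Sigma_V|$.

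Suppose instead that the value is at most $\gamma$, and take a local partition with at most $CM$ parts. The probability that $x_i=x'_i$ is the number of parts at position $i$ divided by $|\Omega|$. So in expectation at least half of the positions have $x_i\ne x'_i$. Label each of them by the first coordinate in which the two values differ. Let $n_{vb}$ count the neighbors of $v$ whose label is mapped to $b$. Then
\[
\E\sum n_{vb}\ge|E|/2,\qquad\sum n_{vb}^2\le d\sum_v\max_bn_{vb}\le d\gamma|E| .
\]
H\"older's inequality gives $\sum\sqrt{n_{vb}}\ge(\sum n_{vb})^{3/2}(\sum n_{vb}^2)^{-1/2}$. By Jensen's inequality, $\E\sum\sqrt{n_{vb}}\ge|V|\sqrt{d/(8\gamma)}$. Each position counted by $n_{vb}$ has $\E_\sigma|\xi_{i,z}|\ge1$. Convexity of the Euclidean norm and~\eqref{eq:Psi} now give $\Psi\ge\sqrt d/(4\sqrt\gamma\,|\Sigma_V|)$. The gap is $1/(8\sqrt\gamma)$, which is as large as we wish.

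(b) The positions are the edges of the graph, and $\Omega=\{\pm1\}$. Each vertex $v$ has two probes. For these, $\varphi_{i,z}(x)=\pm x$ if the edge $i$ contains $v$, and $\varphi_{i,z}=0$ otherwise. Let $M=N-\binom r2$. A local partition with at most $M$ parts merges the two items of each edge in a set $F$ with $|F|\ge\binom r2$. By~\eqref{eq:Psi},
\[
\Psi=\Theta\Bigl(\frac1q\sum_v\sqrt{\deg_F(v)}\Bigr).
\]
For an $r$-clique, the sum is at most $r^{3/2}$.

In the other case we may assume $|F|=\binom r2$. Let $s=1/(2\sqrt\gamma)$. At most $rs$ vertices have $\deg_F\ge r/s$. By averaging over $r$-subsets, they span at most $\gamma(rs)^2/2=r^2/8\le|F|/2$ edges. So at least $r^2/8$ edges of $F$ have an endpoint of degree below $r/s$. It follows that
\[
\sum_v\sqrt{\deg_F(v)}\ge\frac{r^2}8\sqrt{\frac sr}.
\]
The gap is $\Omega(\gamma^{-1/4})$. Since $k\le q^2$, the claim follows with $c=c_1+1$.
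\end{proof}

Locality and $\Psi$ can be checked in polynomial time. So \emph{finding} a partition within these factors is equally hard, even when an additive error $\varepsilon$ is allowed in time polynomial in $1/\varepsilon$. For randomized algorithms, the same holds under the randomized versions of the two assumptions.

\section{Conclusion}
For every kernel, the total variation error of a $k$-\dpp{} coreset can be minimized within a factor $O(k)$, up to an inverse polynomial additive term and without exceeding the budget. Under ETH the best possible factor is at least $k^{1/(\log\log k)^c}$. The bounds do not match, and we do not know whether the $\sqrt k$ bound of Theorem~\ref{thm:main} holds without the term $M\cdot\OPT_M$. Our construction is also polynomial rather than linear in $N$, and its constants are large. The objective~\eqref{eq:Phi} is simple to estimate, however, and Theorem~\ref{thm:sandwich} applies to any method that makes it small.

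\end{document}
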